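# Short Proofs for the Double Benjamini-Hochberg Procedure on Batched Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract** The double Benjamini-Hochberg procedure (dBH) selects batches of hypotheses with one application of the Benjamini-Hochberg procedure (BH), and tests inside them with a second. Cai and Chan (Methodol Comput Appl Probab 19:429–443, 2017) found its exact average false discovery rate (FDR) when the true null p-values are i.i.d. uniform and independent of the false null p-values. We derive their identity directly from the definition of the procedure, by leaving out one p-value and maximizing over both stages at once. The argument needs no martingale, no theory of selection rules, and no FDR theorem for BH. We also prove their limit theorems for the mixture model on two tiers, under their regularity conditions, using monotonicity and Chebyshev's inequality in place of the large sample theory of BH.

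**Keywords** Average FDR · Hierarchical datasets · Leave-one-out · Multiple hypothesis testing · Sensitivity

**Mathematics Subject Classification (2010)** 62J15

## 1 Introduction

Benjamini and Hochberg (1995) showed that BH controls the FDR for independent p-values. There are two standard short proofs, both presented in Wang (2022). One is the optional stopping argument of Storey et al. (2004). The other leaves out a single p-value; see Benjamini and Yekutieli (2001), Ferreira and Zwinderman (2006) and Benditkis et al. (2015).

For hypotheses that come in batches, Cai and Chan (2017) proposed dBH and computed its average FDR over the selected batches. They recast dBH as an iterative algorithm and stopped a reverse-time martingale in each batch. The shortest route previously known to us is that of Benjamini and Bogomolov (2014), which has three parts. One shows that BH is a "simple" selection rule, conditions on all batches but one, and invokes the FDR theorem for BH in the remaining batch. With the exact form of that theorem, this yields the identity of Cai and Chan. Written out in full, it uses a leave-one-out argument twice, once for a batch and once for a p-value. Bogomolov et al. (2021) give upper bounds for deeper trees and under positive dependence.

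We replace the three parts by one. For each hypothesis we write down a critical value that does not involve its own p-value. The hypothesis is rejected exactly when its p-value is at most this value, which is then the threshold that dBH uses. The identity follows on taking one expectation. The FDR theorem for BH and the identity of Simes (1986) are special cases and are not assumed.

Cai and Chan also obtained the limiting sensitivity and false discovery proportion of dBH on a mixture model. Their argument appeals to the large sample theory of BH (Genovese and Wasserman 2002; see also Storey et al. 2004, and Ferreira and Zwinderman 2006), which rests on uniform convergence of empirical distributions. It has to be applied at a random level, and to batch p-values whose law changes with the batch size. We keep their plan of finding first the limiting level and then the limiting threshold. Both steps, and the negligibility of the batches without signal, come from one elementary lemma that needs only pointwise convergence.

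Theorems 1–3 below are Theorems 1–3 of Cai and Chan, with one conclusion added to Theorem 1. Our contribution is the proofs. Section 2 defines the procedures and states the limit theorems, Section 3 states the average FDR identity, and Section 4 is a brief discussion. The proofs are in the appendices. Appendix C, which proves the identity, uses only the definitions and can be read first.

## 2 Methodology

Consider a list of $\ell$ numbers in $[0,1]$ and a level $b\in[0,1]$.

**BH procedure**

1. Let $K$ be the largest $r\in\{0,\dots,\ell\}$ such that at least $r$ of the numbers are $\le br/\ell$.
2. Reject the numbers that are $\le\tau:=bK/\ell$.

By the maximality of $K$, exactly $K$ numbers are rejected. If $N(y)$ is the fraction of the list that is $\le y$, then

$$\tau=\max\{y\in[0,1]:y\le bN(y)\}.\tag{1}$$

Indeed $\tau=bN(\tau)$. Conversely, if $y\le bN(y)$, then $r=\ell N(y)$ qualifies in step 1, so $y\le br/\ell\le\tau$.

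Now let there be $m$ batches. Batch $i$ has p-values $p_{i1},\dots,p_{ik_i}$, with order statistics $p_{i,(1)}\le\dots\le p_{i,(k_i)}$, and $k_{i0}$ of its null hypotheses are true. Let $n=\sum_i k_i$ and $n_0=\sum_i k_{i0}$.

**Double BH (dBH) procedure at level $\alpha$**

1. For each $i$, let $p_i^*=\min_r k_ip_{i,(r)}/r$.
2. Apply BH at level $\alpha$ to $p_1^*,\dots,p_m^*$. Let $S$ be the number of rejections and $\alpha^*=\alpha S/m$.
3. Apply BH at level $\alpha^*$ in every batch. Let $R_i$ be the number of rejections in batch $i$.

BH at level $b$ rejects something in batch $i$ if and only if $p_i^*\le b$. Hence exactly $S$ batches have $R_i>0$, and this is the procedure of Cai and Chan. It rejects $p_{ij}$ if and only if

$$p_{ij}\le\tau_i:=\frac{\alpha SR_i}{mk_i}.\tag{2}$$

Let $V_i$ be the number of true nulls rejected in batch $i$, and put $R=\sum_iR_i$ and $V=\sum_iV_i$.

### 2.1 The Mixture Model on Two Tiers

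Fix $0<\alpha<1$ and $0<\pi\le\lambda\le1$, and let $k_i=k$ for all $i$. The batches are independent, and each is *defective* with probability $\lambda$. In a defective batch the null hypotheses are false independently, each with probability $\pi/\lambda$. In the other batches they are all true. Given these labels the p-values are independent. They are uniform for true nulls, and have a continuous distribution function $F_1$ for false nulls.

Let $D$ be the set of defective batches, and let $W=\#\{i\notin D:R_i>0\}$. Write $F_\pi(y)=(1-\pi)y+\pi F_1(y)$, and assume that

$$F_1(y)/y\to\infty\quad\text{as }y\downarrow0.\tag{3}$$

Then $\alpha F_\pi(y)=y$ has a largest solution $x$ in $(0,1)$, and $\alpha F_\pi(y)<y$ for $y>x$. Assume also that for some $\epsilon_0>0$,

$$\alpha F_\pi(y)>y\quad\text{for }x-\epsilon_0<y<x.\tag{4}$$

These are conditions (4) and (7) of Cai and Chan, the second in rearranged form, and $x$ is their $x_{\alpha,\pi}$.

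**Theorem 1** *Consider the mixture model on two tiers under (3) and (4), and let $m\to\infty$ and $k\to\infty$ at any relative rate. The set of hypotheses rejected by dBH differs from $O=\{(i,j):i\in D,\ p_{ij}\le x\}$ in $o_p(n)$ elements. Moreover,*

$$\text{sensitivity}=\frac{R-V}{n-n_0}\xrightarrow{p}F_1(x),\tag{5}$$

$$\text{false discovery proportion}=\frac{V}{R\vee1}\xrightarrow{p}\frac{\alpha(\lambda-\pi)}{1-\alpha+\alpha\lambda}.\tag{6}$$

*The limit in (6) is smaller than $\alpha(1-\pi)$ when $\lambda<1$.*

The statement about $O$ is the added conclusion. It explains why dBH and BH have the same limiting sensitivity: by the remark at the end of Appendix A, they find the same signals, up to $o_p(n)$ exceptions.

**Theorem 2** *Under the assumptions of Theorem 1,*

$$\frac{W}{S\vee1}\xrightarrow{p}\alpha(1-\lambda),\qquad \frac1{S\vee1}\sum_{i\in D}\frac{V_i}{R_i\vee1}\xrightarrow{p}\alpha(\lambda-\pi).\tag{7}$$

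## 3 Average FDR Control

We now drop the mixture model. The batch sizes are arbitrary, and so is the joint law of the false null p-values.

**Theorem 3** *Let $0<\alpha\le1$. If the true null p-values are i.i.d. Uniform$(0,1)$ and independent of the false null p-values, then*

$$E\left(\frac1{S\vee1}\sum_{i:R_i>0}\frac{V_i}{R_i}\right)=\frac\alpha m\sum_{i=1}^m\frac{k_{i0}}{k_i}\le\alpha.\tag{8}$$

If $D$ contains every batch that has a false null, then $V_i=R_i$ for $i\notin D$. The left side of Eq. 8 is then the sum of the expectations of the two ratios in Eq. 7, which is the decomposition given by Cai and Chan.

When $m=1$, dBH is BH, and Eq. 8 is the exact FDR formula for BH. If in addition every null is true, it reads $P(p_1^*\le\alpha)=\alpha$, which is Simes' identity.

Independence from the false null p-values is implicit in Cai and Chan, whose proof treats those p-values as known constants. It cannot be omitted.

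*Example 1* Let $m=1$, $k_1=2$ and $\alpha<1$, and let $p_{11}$ be a uniform true null p-value. Let the false null p-value $p_{12}$ equal $1$ if $p_{11}\le\alpha/2$, and $0$ otherwise. The left side of Eq. 8 is $\alpha/2+\alpha/4$, whereas the formula gives $\alpha/2$.

## 4 Discussion

The proof of Theorem 3 works because the weight $1/(SR_i)$ of a false discovery is a constant multiple of the reciprocal of its threshold $\tau_i$. Only the product $SR_i$ matters, so the two stages need not be analyzed separately.

Leaving out a p-value is an old idea. For $m=1$ our critical value is the one used by Ferreira and Zwinderman (2006). Describing a procedure by the largest thresholds consistent with its own rejection counts goes back at least to Blanchard and Roquain (2008), and was used with several layers by Barber and Ramdas (2017). The step taken here is to maximize over the pair of counts with the p-value already removed. We make no claim for dependent true null p-values, for which see Benjamini and Bogomolov (2014).

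## Appendix

Below, "w.h.p." means with probability tending to one.

## A Proof of Theorem 1

The following lemma is a pointwise version of the crossing-point argument of Genovese and Wasserman (2002).

**Lemma 1** *Let $f_n:[0,1]\to[0,1]$ be random nondecreasing functions, and let $f:[0,1]\to[0,1]$ be continuous, with $f_n(y)\xrightarrow{p}f(y)$ for each $y\in(0,1]$. Let $y_n=\max\{y:y\le f_n(y)\}$ and $z=\max\{y:y\le f(y)\}$. If $z=0$, or if $f(y)>y$ for all $y<z$ close to $z$, then $y_n\xrightarrow{p}z$.*

*Proof* If $0<y<f(y)$, then w.h.p. $y\le f_n(y)$, and so $y_n\ge y$. This gives the lower bound.

For the upper bound, let $c$ be the infimum of the $y\in(0,1]$ such that $y_n\le y$ w.h.p. For each such $y$ we have $y_n\le f_n(y_n)\le f_n(y)$ w.h.p., and therefore $c\le f(y)$. By continuity $c\le f(c)$, so $c\le z$. ∎

Let $N_i$ be the empirical distribution function of batch $i$. Let $G(y)=(1-\pi/\lambda)y+(\pi/\lambda)F_1(y)$ be the p-value distribution in a defective batch. Since $F_\pi(y)=(1-\lambda)y+\lambda G(y)$,

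$$aG(y)-y=\frac{a}{\alpha\lambda}\,[\alpha F_\pi(y)-y],\qquad\text{where }a=\frac{\alpha\lambda}{1-\alpha+\alpha\lambda}\in(0,1).\tag{9}$$

We shall use repeatedly that an average of $\ell$ i.i.d. variables in $[0,1]$ has variance at most $1/\ell$, whatever their law.

*The level.* Let $H(b)$ be the fraction of batches with $p_i^*\le b$, and fix $b\in(0,1]$. A non-defective batch has $p_i^*\le b$ with probability $b$, by Simes' identity (the case $m=1$, $k_{10}=k_1$ of Theorem 3).

For a defective batch, use (3) to choose $y>0$ with $y<bG(y)$. Then $y\le bN_i(y)$ w.h.p. In that event BH at level $b$ has a positive threshold by Eq. 1, so $p_i^*\le b$.

Hence $H(b)\xrightarrow{p}\lambda+(1-\lambda)b$. By Eq. 1, $\alpha^*$ is the largest $b$ with $b\le\alpha H(b)$. Since $\alpha[\lambda+(1-\lambda)b]-b$ has the sign of $a-b$, Lemma 1 gives $\alpha^*\xrightarrow{p}a$.

*The thresholds.* By Eq. 1, $\tau_1$ is the largest $y$ with $y\le\alpha^*N_1(y)$. Condition on whether batch 1 is defective. This is an event of fixed probability, so we still have $\alpha^*\xrightarrow{p}a$.

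If batch 1 is defective, Lemma 1 applies with $f=aG$ and $z=x$, by Eqs. 4 and 9. If it is not, the lemma applies with $f(y)=ay$ and $z=0$. Thus $\tau_1-x_1\xrightarrow{p}0$, where $x_1=x\mathbf 1_{\{1\in D\}}$.

*The counts.* For each $\epsilon>0$, the probability that dBH and $O$ disagree on hypothesis $(1,1)$ is at most

$$P(|\tau_1-x_1|>\epsilon)+P(|p_{11}-x_1|\le\epsilon).\tag{10}$$

The first term tends to $0$. The second does not depend on $m$ or $k$, and vanishes as $\epsilon\downarrow0$. By symmetry, the expected number of disagreements is $o(n)$. This proves the first assertion.

Consider the numbers of false nulls, of false nulls in $O$, and of true nulls in $O$. Divided by $n$, each is an average of $m$ i.i.d. batch proportions, with respective means $\pi$, $\pi F_1(x)$ and $(\lambda-\pi)x$. Therefore

$$\frac{n-n_0}n\xrightarrow{p}\pi,\qquad\frac{R-V}n\xrightarrow{p}\pi F_1(x),\qquad\frac Vn\xrightarrow{p}(\lambda-\pi)x,\qquad\frac Rn\xrightarrow{p}\lambda G(x)=\frac{\lambda x}a.$$

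Taking ratios gives Eqs. 5 and 6. The final inequality follows from

$$(1-\pi)(1-\alpha+\alpha\lambda)-(\lambda-\pi)=(1-\lambda)[1-\alpha(1-\pi)].\qquad∎$$

*Remark* Apply BH at level $\alpha$ to all $n$ p-values. Lemma 1 with $f=\alpha F_\pi$ shows that its threshold tends to $x$. As in Eq. 10, it then rejects $\{(i,j):p_{ij}\le x\}$ up to $o_p(n)$ exceptions. This set contains the same false nulls as $O$, and its false discovery proportion tends to $(1-\pi)x/F_\pi(x)=\alpha(1-\pi)$.

## B Proof of Theorem 2

By Appendix A, $S/m\xrightarrow{p}a/\alpha$. Given $1\in D$, Eq. 2 shows that $R_1/k=\tau_1/\alpha^*\xrightarrow{p}x/a>0$. By symmetry, all but $o_p(m)$ defective batches are selected, so $(S-W)/m\xrightarrow{p}\lambda$. Hence $W/(S\vee1)\xrightarrow{p}1-\alpha\lambda/a=\alpha(1-\lambda)$.

Given $1\in D$, Eq. 10 shows that dBH and $O$ disagree on $o_p(k)$ hypotheses of batch 1. Therefore $V_1/k\xrightarrow{p}(1-\pi/\lambda)x$, and $V_1/(R_1\vee1)\xrightarrow{p}a(1-\pi/\lambda)$. This ratio is bounded, so it also converges in mean. By symmetry,

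$$\frac1m\sum_{i\in D}\frac{V_i}{R_i\vee1}\xrightarrow{p}a(\lambda-\pi).$$

Dividing by $(S\vee1)/m$ completes the proof. ∎

## C Proof of Theorem 3

Fix a true null p-value $p_{ij}$, and put $t(s,r)=\alpha sr/(mk_i)$. Call a pair of positive integers $(s,r)$ *feasible* if

- at least $s-1$ of the batch p-values other than $p_i^*$ are $\le\alpha s/m$, and
- at least $r-1$ of the p-values in batch $i$ other than $p_{ij}$ are $\le t(s,r)$.

The pair $(1,1)$ is feasible, and every feasible pair has $s\le m$ and $r\le k_i$. Let $u\in(0,1]$ be the maximum of $t(s,r)$ over feasible pairs. It is a function of the p-values other than $p_{ij}$.

If $p_{ij}$ is rejected, then $(S,R_i)$ is feasible, so $p_{ij}\le\tau_i\le u$.

Conversely, suppose that $p_{ij}\le u=t(s,r)$ with $(s,r)$ feasible. Then at least $r$ p-values of batch $i$ are $\le(\alpha s/m)r/k_i$. This gives $p_i^*\le\alpha s/m$, and hence $S\ge s$. The same p-values are then $\le\alpha^*r/k_i$, and hence $R_i\ge r$. Thus $\tau_i\ge u\ge p_{ij}$, and $p_{ij}$ is rejected.

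So $p_{ij}$ is rejected if and only if $p_{ij}\le u$, and in that case $\tau_i=u$. By Eq. 2, with $0/0=0$,

$$\frac{\mathbf 1_{\{p_{ij}\text{ is rejected}\}}}{SR_i}=\frac{\alpha}{mk_i}\cdot\frac{\mathbf 1_{\{p_{ij}\le u\}}}{u}.$$

Since $p_{ij}$ is uniform and independent of $u$, the right side has expectation $\alpha/(mk_i)$. Summing over the true nulls gives Eq. 8. ∎
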